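# DECISION RULES OF LOGARITHMIC DEGREE FOR RANDOM RIGHT-HAND SIDES, WITH APPLICATIONS TO OPTIMAL CONTROL AND MULTISTAGE RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multistage linear programs whose right-hand side is a sum of independent, finitely distributed random terms. The matrix and the costs are fixed but otherwise arbitrary. We show that any policy which is feasible when the noise is enlarged by the factor $1+\varepsilon$ can be replaced, for the actual noise, by a decision rule of degree $O(\varepsilon^{-1}\log(N/(p\delta\varepsilon)))$. This rule has the same expected cost, satisfies all equations exactly, and satisfies all inequalities with probability at least $1-\delta$. Here $N$ is the number of variables and $p$ is the least probability of a value of one term. A rule at least this cheap is found, with high probability, by solving one L-shaped linear program. For fixed $\varepsilon$ and polynomially bounded $1/p$ and $1/\delta$ this takes quasi-polynomial time, whatever the number of stages and the dimension of the state. For independent symmetric subgaussian factors, affine rules suffice if the noise is enlarged by $O(\log(N/\delta))$. Examples show that neither bound can in general be improved by more than a constant factor. The last two sections treat control with state constraints and programs with recourse.

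## 1. Introduction.

Van Slyke and Wets [21] showed that control problems with state constraints and stochastic programs with recourse have a common form: a small linear program to which a vast number of loose constraints is attached. The step of their method which they could not carry out in general is the expectation over the random right-hand side. They proposed to sample it and to reuse optimal bases, since each basis gives an affine formula for the recourse which may serve many outcomes. In their experiments several thousand outcomes cost no more than two linear programs. This raises a question: *how complicated must a single formula be if it is to serve nearly all outcomes?* With one recourse stage the question can be avoided by solving a linear program for each outcome. With many stages, or with a control system subject to disturbances, the expectations are nested and this remedy is no longer available.

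Exact solution is #P-hard already with two stages [9], [13]. The bounds for methods which sample a scenario tree grow exponentially with the number of stages [19], [20]. Those for nested cutting plane methods grow exponentially with the dimension of the state [16], [24]; see [17] for their dependence on the horizon. Zhang and Jaillet [23] avoid exponential growth in the horizon for problems whose stages are coupled through the objective.

The other classical approach restricts the decisions to affine functions of the observations [7], [11], [2], [8], or to polynomials [1], [4], [22]. The loss can then be estimated after the computation [15], and convergence results are available as the degree tends to infinity. In worst-case two-stage problems, affine rules can lose a factor of nearly the square root of the number of rows [3], although they do much better for randomly generated matrices [10]. We know of no earlier bound on the degree needed for near-optimality which holds for all matrices and all horizons and is less than polynomial in the size of the problem.

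We prove that logarithmic degree is enough, provided the rule is compared with the best policy for slightly larger noise and may fail with small probability. No assumption is made on the matrix or on completeness of the recourse. The magnitudes of the coefficients do not enter the degree.

The proof stops a given policy before it takes values far above its mean, repairs the equations, and then averages over a partial resampling of the noise. The fact that resampling makes a function nearly of low degree is standard in the analysis of Boolean functions [18] and has been used in learning theory [14], [6]. Setting aside nonnegative functions with tall peaks also occurs in the study of linear programming relaxations [5]. Sampling the constraints of a decision rule is done in [22]. What is new here is that the first two operations can be performed on an arbitrary policy while preserving its equations, its expectation and its nonanticipativity, with the resampling paid for by a change in the size of the noise.

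In § 2 we prove the main theorems and show that the degree has the right order. Section 3 deals with affine rules. Control problems are treated in § 4, and § 5 gives exactly feasible policies for some programs with recourse and an extension to continuous distributions. We first state the problem and the results precisely.

Independent random *factors* $\omega_1,\dots,\omega_d$ are observed in this order. Each takes finitely many values, and each value has probability at least $p$, where $0<p\le 1/2$. A factor may describe a whole stage or a single component of its noise. Variable $j$ must be chosen at a given time $t(j)\in\{0,\dots,d\}$. A *rule* is a function $y(\omega)\in\mathbb R^N$ such that $y_j$ depends only on $\omega_1,\dots,\omega_{t(j)}$. We write $\bar y=Ey$. For $\lambda\ge0$, the program $P(\lambda)$ over all rules is:

Minimize
$$q\bar y \tag{1}$$
subject to
$$Wy(\omega)=b+\lambda\sum_{t=1}^d h_t(\omega_t), \tag{1a}$$
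$$y(\omega)\ge0, \tag{1b}$$

for all $\omega$. Here $q,W,b$ are fixed and the $h_t$ are vectors with mean zero. A factor may enter any number of rows, so linear autoregressive processes are included. The actual problem is $P(1)$, and $P(0)$ is equivalent to the deterministic mean value problem. The optimal value is denoted by $V(\lambda)$.

Put $a^-=\max(-a,0)$. We use the following terms.

(i) A rule has *amplitude* $\lambda$ if it satisfies (1a). It has *degree* at most $k$ if it is a sum of functions each depending on at most $k$ factors. For factors with values $\pm1$ this is the usual degree of a polynomial.

(ii) A rule has *defect* at most $\eta>0$ if $Ey_j^-\le\eta\bar y_j$ for every $j$. This implies $\bar y\ge0$ and $E|y_j|\le(1+2\eta)\bar y_j$.

(iii) A rule is *$\delta$-feasible* for $P(\lambda)$ if it has amplitude $\lambda$, has defect at most $\delta$, and satisfies $\Pr\{y\ge0\}\ge1-\delta$. The infimum of (1) over such rules is $V_\delta(\lambda)$.

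The bound on the defect prevents a rule from lowering its cost appreciably by large violations on rare outcomes. Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$, and

$$\eta=\frac{\delta\varepsilon}{24N},\qquad \rho=1-\frac\varepsilon4,\qquad k=\Big\lceil\frac4\varepsilon\ln\frac{24N}{p\eta^2}\Big\rceil=O\Big(\frac1\varepsilon\log\frac{N}{p\delta\varepsilon}\Big). \tag{2}$$

**THEOREM 1.** *Let $y$ be a rule of amplitude $1+\varepsilon$ and defect at most $\eta$, for instance any feasible solution of $P(1+\varepsilon)$. Then there is a rule of degree at most $k$ which is $\delta$-feasible for $P(1)$ and has expectation $\bar y$.*

**THEOREM 2.** *Suppose that the data are rational, that $V(0)$ is finite, and that $0<\beta<1$. There is a randomized algorithm whose running time is $(d/p)^{O(k)}$ times a polynomial in the length of the data and $\log(1/\beta)$, and which with probability at least $1-\beta$ does one of the following. Either it reports correctly that $V_\eta(1+\varepsilon)=+\infty$, or it returns a rule of degree at most $k$ which is $\delta$-feasible for $P(1)$ and whose cost $v$ satisfies*
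$$V_\delta(1)\le v\le V_\eta(1+\varepsilon)\le V(1+\varepsilon). \tag{3}$$

If the data have length $L$ and $1/p$, $1/\delta$, $1/\varepsilon$ are polynomial in $L$, the time is $L^{O(\varepsilon^{-1}\log L)}$. The scenario tree, by contrast, has at least $2^d$ leaves.

The guarantee is of a different kind from those of the tree and cutting plane methods, which do not alter the noise. It is void if the enlarged problem has no nearly feasible rule. On the other hand, $V$ is convex in $\lambda$. Hence, when $V(2)$ is finite,
$$V(1+\varepsilon)\le V(1)+\varepsilon\,[V(2)-V(1)], \tag{4}$$
and the loss is at most the fraction $\varepsilon$ of the cost of doubling the noise.

## 2. Reduction to one L-shaped program.

### 2.1. Stopping.

A policy may concentrate the expectation of a variable on a very rare event. We first remove this behavior. Let $\mathcal F_t$ be the $\sigma$-field generated by $\omega_1,\dots,\omega_t$.

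**PROPOSITION 1.** *Let $y$ be a rule of amplitude $\lambda$, put $\mu_j=E|y_j|$, and let $M\ge2N$. There is a stopping time $\tau\le d$ with $\Pr\{\tau<d\}\le N/M$ such that $\tilde y=E[y\mid\mathcal F_\tau]$ is a rule and*
$$|\tilde y_j|\le M\mu_j/p,\qquad W\tilde y=b+\lambda\sum_t 1_{\{t\le\tau\}}h_t(\omega_t). \tag{5}$$
*Moreover $a_t=\Pr\{\tau\ge t\}\ge1/2$, and the functions*
$$Y_t(\omega_t)=\big(E[\tilde y\mid\omega_t]-\bar y\big)/a_t$$
*have mean zero and satisfy*
$$WY_t=\lambda h_t,\qquad Y_{tj}=0\ \text{ for }t>t(j),\qquad \sum_tEY_{tj}^2\le4M\mu_j^2/p. \tag{6}$$

*Proof.* Consider the nonnegative martingales $n_{tj}=E[\,|y_j|\mid\mathcal F_t]$. Let $\tau$ be the first $t$ at which $n_{tj}>M\mu_j$ for some $j$, and let $\tau=d$ if there is none. Then $\tau\ge1$. Doob's maximal inequality, applied for each $j$, gives $\Pr\{\tau<d\}\le N/M\le1/2$.

Each value of $\omega_t$ has probability at least $p$, so $n_{tj}\le n_{t-1,j}/p$. Therefore $|\tilde y_j|\le n_{\tau j}\le M\mu_j/p$. The martingale $E[y_j\mid\mathcal F_t]$ does not change after time $t(j)$. Its value at $\tau$ is thus its value at $\min(\tau,t(j))$, and $\tilde y$ is a rule. Conditioning (1a) on $\mathcal F_t$ and putting $t=\tau$ gives the equation in (5).

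Now condition this equation on the single factor $\omega_t$. The event $\{u\le\tau\}$ belongs to $\mathcal F_{u-1}$, so the terms contribute as follows.

- A term with $u>t$ contributes zero, because $h_u$ has mean zero given $\mathcal F_{u-1}$.
- A term with $u<t$ contributes zero, because it has mean zero and is independent of $\omega_t$.
- The term $u=t$ contributes $\lambda a_th_t$.

Hence $WY_t=\lambda h_t$. If $t>t(j)$, then $\tilde y_j$ is independent of $\omega_t$ and $Y_{tj}=0$.

Finally, the functions $a_tY_{tj}$, $t=1,\dots,d$, are the orthogonal projections of $\tilde y_j$ onto mutually orthogonal subspaces. The sum of their mean squares is at most $E\tilde y_j^2\le(M\mu_j/p)E|\tilde y_j|\le M\mu_j^2/p$. Since $a_t\ge1/2$, (6) follows. This completes the proof.

The stopped rule ignores the noise after time $\tau$. The functions $Y_t$ allow us to restore it.

**PROPOSITION 2.** *Let $y$ have amplitude $\lambda$ and defect at most $\eta$. There is a rule $y^\circ$ with the same amplitude and expectation, with defect at most $2\eta$, and with*
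$$\|y^\circ_j\|_2\le\frac{24N}{p\eta}\,\bar y_j\qquad\text{for all }j. \tag{7}$$

*Proof.* We have $\mu_j\le2\bar y_j$. Apply Proposition 1 with $M=16N^2/(p\eta^2)$ and put
$$R=\sum_t1_{\{\tau<t\}}Y_t(\omega_t),\qquad y^\circ=\tilde y+R .$$
By (5) and (6), $y^\circ$ is a rule of amplitude $\lambda$. The terms of $R$ are martingale differences. Thus $ER=0$ and
$$ER_j^2=\sum_t\Pr\{\tau<t\}\,EY_{tj}^2\le4N\mu_j^2/p .$$
Since $R$ vanishes when $\tau=d$, the Cauchy–Schwarz inequality gives
$$E|R_j|\le(N/M)^{1/2}\cdot2(N/p)^{1/2}\mu_j\le\eta\bar y_j .$$
Jensen's inequality gives $E\tilde y_j^-\le Ey_j^-$, so the defect of $y^\circ$ is at most $2\eta$. Lastly,
$$\|y_j^\circ\|_2\le\big[(M/p)^{1/2}+2(N/p)^{1/2}\big]\mu_j\le6(M/p)^{1/2}\bar y_j,$$
which is (7). This completes the proof.

### 2.2. Smoothing.

We recall the orthogonal decomposition of a function on a product space [18, Chapter 8]. Every function $g(\omega)$ is uniquely a sum $\sum_Ag^A$ over the subsets $A$ of $\{1,\dots,d\}$, where $g^A$ depends only on the factors in $A$ and has mean zero in each of them separately. The terms are orthogonal and $g^\emptyset=Eg$. If $g$ does not depend on $\omega_t$, then $g^A=0$ whenever $t\in A$.

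Let $\omega'$ be obtained from $\omega$ by keeping each factor with probability $\rho$ and otherwise drawing it afresh, independently for the different factors. Then
$$U_\rho g(\omega):=E[g(\omega')\mid\omega]=\sum_A\rho^{|A|}g^A(\omega). \tag{8}$$

**PROPOSITION 3.** *Let $y$ be as in Theorem 1. There is a rule $z$ of degree at most $k$, amplitude $1/\rho$ and defect at most $3\eta$, with $\bar z=\bar y$.*

*Proof.* The mean $\bar y$ is a nonnegative rule of amplitude zero. Replacing $y$ by a convex combination of $y$ and $\bar y$ lowers the amplitude, keeps the expectation, and does not increase the defect. Since $\rho^{-2}\le1+\varepsilon$, we may therefore assume that $y$ has amplitude $\rho^{-2}$.

Take $y^\circ$ from Proposition 2 and define
$$z=\sum_{|A|\le k}\rho^{|A|}(y^\circ)^A .$$
This is a rule of degree at most $k$ with expectation $\bar y$. The decomposition commutes with multiplication by $W$. The right-hand side of (1a) has the component $b$ for $A=\emptyset$, the component $\lambda h_t$ for $A=\{t\}$, and no others. Hence $z$ has amplitude exactly $\rho\cdot\rho^{-2}=1/\rho$.

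As $\omega'$ has the same distribution as $\omega$, Jensen's inequality gives $E(U_\rho y_j^\circ)^-\le E(y_j^\circ)^-\le2\eta\bar y_j$. By orthogonality, (7) and (2),
$$E|z_j-U_\rho y_j^\circ|\le\rho^k\|y_j^\circ\|_2\le e^{-k\varepsilon/4}\,\frac{24N}{p\eta}\,\bar y_j\le\eta\bar y_j .$$
Thus $Ez_j^-\le3\eta\bar y_j$. This completes the proof.

The amplitude that remains above $1$ is used to create a safety margin.

**PROPOSITION 4.** *If $z$ has amplitude $1/\rho$ and defect at most $6\eta$, then*
$$\hat z=\rho z+(1-\rho)\bar z \tag{9}$$
*is $\delta$-feasible for $P(1)$ and has expectation $\bar z$.*

*Proof.* The rule $\hat z$ has amplitude $1$, expectation $\bar z$ and defect at most $6\eta\le\delta$. If $\bar z_j=0$, then $z_j$ vanishes. Otherwise $\hat z_j<0$ implies $z_j^->(\varepsilon/4)\bar z_j$. By Markov's inequality this has probability at most $24\eta/\varepsilon=\delta/N$. Summing over $j$ completes the proof.

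Theorem 1 follows from Propositions 3 and 4.

### 2.3. Sampling.

Label the values of $\omega_t$ by $0,1,2,\dots$, with probabilities $p_{t0},p_{t1},\dots$. An index $\alpha$ consists of a set $A$ of at most $k$ factors and a nonzero label $\alpha_t$ for each $t\in A$. Define
$$\varphi_\alpha=\prod_{t\in A}\big(1_{\{\omega_t=\alpha_t\}}-p_{t\alpha_t}\big),\qquad
\psi_\alpha=\prod_{t\in A}\Big(\frac{1_{\{\omega_t=\alpha_t\}}}{p_{t\alpha_t}}-\frac{1_{\{\omega_t=0\}}}{p_{t0}}\Big).$$
The number $D$ of indices is at most $(d/p)^k$. The $\varphi_\alpha$ form a basis of the functions of degree at most $k$. They satisfy $|\varphi_\alpha|\le1$, and $E\varphi_\alpha=0$ unless $\alpha=\emptyset$.

By independence, $E\varphi_\alpha\psi_{\alpha'}$ is $1$ if $\alpha=\alpha'$ and $0$ otherwise. The coefficients of $z=\sum c_\alpha\varphi_\alpha$ are therefore $c_\alpha=Ez\psi_\alpha$. In particular $c_\emptyset=\bar z$ and
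$$|c_{\alpha j}|\le p^{-k}E|z_j|. \tag{10}$$

Put $\Gamma=2p^{-k}$ and $h_\alpha=E[\psi_\alpha\sum_th_t]$, which is zero unless $|A|=1$. Draw independent outcomes $\omega^1,\dots,\omega^n$, where
$$n=\Big\lceil\frac{2\Gamma^2D^2}{\eta^2}\Big(D\ln\big(1+8\Gamma D/\eta\big)+\ln\frac2\beta\Big)\Big\rceil . \tag{11}$$
Consider the following linear program in the variables $c$ and $u$:

Minimize
$$qc_\emptyset \tag{12}$$
subject to
$$Wc_\emptyset=b,\qquad Wc_\alpha=h_\alpha/\rho\quad(\alpha\ne\emptyset), \tag{12a}$$
$$|c_{\alpha j}|\le\Gamma c_{\emptyset j},\qquad c_{\alpha j}=0\ \text{ unless }A\subset\{1,\dots,t(j)\}, \tag{12b}$$
$$u_j^s+\sum_\alpha c_{\alpha j}\varphi_\alpha(\omega^s)\ge0,\qquad u^s_j\ge0,\qquad \frac1n\sum_{s=1}^nu_j^s\le4\eta c_{\emptyset j}, \tag{12c}$$

for all $\alpha$, $j$ and $s$.

This program is L-shaped in the sense of [21]. The constraints (12a) and (12b) form its core, and the variables $u$ carry no cost. If a trial rule violates (12c) for some $j$, a feasibility cut is obtained by adding up the rows $s$ at which its $j$th component is negative. This is the type of cut proposed for state constraints in [21, § 4].

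**PROPOSITION 5.** *With probability at least $1-\beta$, both of the following hold.*

(a) *Every rule of degree at most $k$, amplitude $1/\rho$ and defect at most $3\eta$ gives a feasible solution of* (12).

(b) *Every feasible solution of* (12) *gives a rule $z=\sum c_\alpha\varphi_\alpha$ of amplitude $1/\rho$ and defect at most $5\eta$.*

*Proof.* Let $\mathcal G$ be the set of functions $g=\sum g_\alpha\varphi_\alpha$ with all $|g_\alpha|\le\Gamma$. They are bounded by $\Gamma D$. Rounding each coefficient toward zero to a multiple of $\eta/(4D)$ changes $g$ by at most $\eta/4$ and leaves at most $(1+8\Gamma D/\eta)^D$ functions.

For each rounded function, Hoeffding's inequality shows that the sample mean of $g^-$ differs from $Eg^-$ by more than $\eta/2$ with probability at most $2\exp(-n\eta^2/(2\Gamma^2D^2))$. By (11), with probability at least $1-\beta$,
$$\Big|\frac1n\sum_sg(\omega^s)^--Eg^-\Big|\le\eta\qquad\text{for all }g\in\mathcal G. \tag{13}$$

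Assume (13). A rule as in (a) satisfies (12a). It satisfies (12b) by (10), since $E|z_j|\le2\bar z_j$. Conversely, (12a) and (12b) define a rule of amplitude $1/\rho$. In both cases, for each $j$ either $z_j=0$ or $z_j/\bar z_j\in\mathcal G$. Thus the sample mean of $z_j^-$ is within $\eta\bar z_j$ of $Ez_j^-$.

The constraints (12c) can be satisfied exactly when that sample mean is at most $4\eta\bar z_j$ for every $j$. Both statements follow, and the proof is complete.

### 2.4. Summary of the algorithm.

*Step 1.* Compute $\eta$, $\rho$, $k$ from (2), and draw the sample of size (11).

*Step 2.* Solve (12). If it is infeasible, report that $V_\eta(1+\varepsilon)=+\infty$ and stop.

*Step 3.* Form $z=\sum c_\alpha\varphi_\alpha$ from an optimal solution, and return the rule $\hat z$ of (9).

*Proof of Theorem 2.* Every feasible solution of (12) has $Wc_\emptyset=b$ and $c_\emptyset\ge0$. Hence (12) is bounded below by $V(0)$.

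Suppose that the conclusions of Proposition 5 hold. By Proposition 3 and part (a), every $\eta$-feasible rule for $P(1+\varepsilon)$ yields a feasible solution of (12) with the same cost. So a report in Step 2 is correct, and otherwise the optimal value $v$ is at most $V_\eta(1+\varepsilon)$. By part (b) and Proposition 4, the rule returned is $\delta$-feasible for $P(1)$ and has cost $v$. This proves (3).

By (2), $N$ and $\eta^{-2}$ are at most $e^k$. The size of (12) is therefore $(d/p)^{O(k)}$ times a polynomial in the length of the data and $\log(1/\beta)$. Using a polynomial-time linear programming algorithm in Step 2 gives the stated running time. This completes the proof.

### 2.5. The order of the degree.

The factors $1/\varepsilon$ and $\log(1/\delta)$ in (2) are both needed, and they do multiply.

**PROPOSITION 6.** *Let $\ell\ge1$ and $\nu\ge48$ be integers, $\varepsilon=1/(4\ell)$ and $\delta=2^{-\nu-1}$. There is a program* (1) *with $p=1/2$ and $N=O(\nu\ell)$ in which every $\delta$-feasible rule for $P(1)$ of degree at most $\nu\ell/100$ costs more than $2V(1+\varepsilon)$, and $0<V(1+\varepsilon)<\infty$.*

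*Proof.* The factors are $\nu$ blocks $\omega^{(1)},\dots,\omega^{(\nu)}$ of $\ell$ uniform signs. All variables are chosen at time $d$. Call a sign vector *odd* if the product of its entries is $-1$. For $x\in\mathbb R^\ell$ let
$$f(x)=\max\Big\{0,\ \max_{a\text{ odd}}\big[1+(a\cdot x-\ell)/2\big]\Big\}.$$
On sign vectors, $f$ is the indicator of being odd. If $a$ is odd, then $f(a/(1+\varepsilon))\ge1-\varepsilon\ell/2=7/8$.

The inequality $w\ge f(x)$ can be written with $O(\ell)$ linear constraints in which $x$ occurs only on the right-hand side:
$$r_1^{s}\ge sx_1,\qquad r_i^{ss'}\ge r_{i-1}^s+s'x_i,\qquad w\ge1+(r_\ell^{-1}-\ell)/2,\qquad w\ge0 .$$
Here $s,s'=\pm1$ are superscripts and $2\le i\le\ell$. Indeed, the least value of $r_i^s$ is the maximum of $a_1x_1+\dots+a_ix_i$ over sign vectors with product $s$.

Let $P(\lambda)$ minimize the expectation of a variable $g\ge0$ subject to
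$$g\ge\sum_{i=1}^\nu w_i-3\nu/4,\qquad w_i\ge f\big(\lambda\omega^{(i)}/(1+\varepsilon)\big).$$
Adding slack variables and splitting free ones puts this in the form (1). For $\lambda=1+\varepsilon$, the optimal $g$ is the excess over $3\nu/4$ of the number of odd blocks. By Hoeffding's inequality,
$$0<V(1+\varepsilon)\le(\nu/4)e^{-\nu/8}.$$

Now take a $\delta$-feasible rule for $P(1)$ of degree at most $\nu\ell/100$, and let $g$ denote its cost component. Let $O$ be the event that all blocks are odd, which has probability $2^{-\nu}$. On at least half of $O$ the rule is nonnegative, and there $g\ge\nu/8$. Also $Eg^-\le\delta\bar g$. Hence
$$E[g\mid O]\ge\nu/16-\bar g/2. \tag{14}$$

For $I\subset\{1,\dots,\nu\}$ let $\chi_I$ be the product of all signs in the blocks of $I$. Then
$$E[g\mid O]=\sum_I(-1)^{|I|}E g\chi_I .$$
Only sets with $|I|\le\nu/100$ contribute, because $\chi_I$ involves $\ell|I|$ signs. There are at most $(100e)^{\nu/100}\le e^{\nu/16}$ such sets, and each contributes at most $E|g|\le2\bar g$.

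Comparison with (14) gives $\bar g\ge(\nu/40)e^{-\nu/16}$. This is at least $(e^{\nu/16}/10)V(1+\varepsilon)$, and $e^{\nu/16}>20$. This completes the proof.

When $\ell\le2^\nu$, the degree (2) for this example is $O(\nu\ell)$. Thus (2) cannot in general be lowered by more than a constant factor. The example also shows that logarithmic degree is impossible if either the enlargement of the noise or the probability of failure is set to zero.

## 3. Affine rules.

Proposition 1 also gives a guarantee for rules of degree one. In this section $h_t=H_t\xi_t$, where the $H_t$ are fixed vectors and the factors $\xi_t$ are independent symmetric scalars with
$$\Pr\{\xi_t=0\}=0,\qquad E|\xi_t|=1,\qquad Ee^{s\xi_t}\le e^{K^2s^2/2}\quad\text{for all real }s. \tag{15}$$
They need not be finitely distributed. Rules are then understood to be integrable, and constraints to hold almost surely. One may take $K=1$ for random signs and $K=(\pi/2)^{1/2}$ for normal factors.

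Put $\gamma=K(2\ln(N/\delta))^{1/2}$ and consider the second-order cone program:

Minimize
$$q\bar z \tag{16}$$
subject to
$$W\bar z=b,\qquad WZ_t=H_t,\qquad Z_{tj}=0\ \text{ for }t>t(j),$$
$$\gamma\Big(\sum_tZ_{tj}^2\Big)^{1/2}\le\bar z_j,\qquad j=1,\dots,N.$$

Programs of this kind are familiar conservative approximations [8], and they involve no sampling. The new assertion below is the comparison with arbitrary policies.

**THEOREM 3.** *Assume* (15). *Every feasible solution of* (16) *gives an affine rule $z=\bar z+\sum_tZ_t\xi_t$ which is $\delta$-feasible for $P(1)$. The optimal value of* (16) *is at most the cost of any rule of defect at most $1/2$ and amplitude*
$$\lambda=10K\big[\ln(8N)\,\ln(N/\delta)\big]^{1/2}.$$
*In particular it is at most $V(\lambda)$.*

*Proof.* A feasible solution of (16) gives a rule of amplitude $1$. If $\bar z_j=0$, then $z_j=0$. Otherwise (15) gives
$$\Pr\{z_j-\bar z_j<-s\bar z_j\}\le(\delta/N)^{s^2},\qquad s\ge0.$$
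Taking $s=1$ bounds the probability of failure. Integrating over $s\ge1$ gives $Ez_j^-\le\bar z_j(\delta/N)/(2\ln(N/\delta))\le\delta\bar z_j$. This proves the first assertion.

Let $y$ have amplitude $\lambda$ and defect at most $1/2$. Put $\omega_t=\operatorname{sgn}\xi_t$, so that $E[\xi_t\mid\omega_t]=\omega_t$. Replacing $y$ by $E[y\mid\omega]$, we obtain a rule for the noise $H_t\omega_t$ with the same amplitude and expectation and no larger defect.

Apply Proposition 1 with $p=1/2$ and $M=2N$. Then $|\tilde y_j|\le4N\mu_j$ and $E|\tilde y_j|\le\mu_j\le2\bar y_j$. Also $Y_t=\omega_tZ_t'$, where
$$Z_t'=E[\tilde y\,\omega_t]/a_t,\qquad WZ_t'=\lambda H_t,\qquad Z'_{tj}=0\ \text{ for }t>t(j).$$

We bound these coefficients by the usual argument for the level-one inequality [18, Chapter 5]. For a unit vector $e\in\mathbb R^d$, the sum $X=\sum e_t\omega_t$ satisfies $\Pr\{|X|>s\}\le2\exp(-s^2/2)$. With $\theta=(2\ln8N)^{1/2}\ge2$,
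$$E\tilde y_jX\le\theta\mu_j+4N\mu_j\,E\max(|X|-\theta,0)\le(\theta+1/\theta)\mu_j\le\tfrac54\theta\mu_j .$$
Maximizing over $e$ and using $a_t\ge1/2$, we obtain $(\sum_tZ_{tj}'^2)^{1/2}\le5\theta\bar y_j$.

Since $\lambda=5\theta\gamma$, the choice $\bar z=\bar y$, $Z_t=Z_t'/\lambda$ is feasible for (16). This completes the proof.

For $\delta=1/(2N)$ and bounded $K$, the enlargement is $O(\log N)$. The next example shows that this order is attained.

**PROPOSITION 7.** *For $N=2^d$ there is a program* (1) *with $d$ random signs such that $V(\lambda)\le\lambda$, while every affine rule which is $1/(2N)$-feasible for $P(1)$ costs at least $\log_2N$.*

*Proof.* Take one variable $y_a$ for each $a\in\{\pm1\}^d$, with cost $1$, chosen at time $d$. The constraint is $\sum_ay_aa=\lambda\xi$. The rule $y_a=\lambda1_{\{a=\xi\}}$ costs $\lambda$.

Every outcome has probability $1/N$, so a $1/(2N)$-feasible rule $z_a=\bar z_a+Z_a\cdot\xi$ is nonnegative at all outcomes. Taking $\xi=-a$ gives $\bar z_a\ge Z_a\cdot a$. The equations for $\lambda=1$ give $\sum_aaZ_a^{\mathsf T}=I$. Taking traces, $\sum_a\bar z_a\ge d$. This completes the proof.

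## 4. Optimal control with state constraints.

Consider the discrete linear system with disturbances:

Minimize
$$E\sum_{i=0}^{T-1}\big(e_ix_{i+1}+f_iu_i\big) \tag{17}$$
subject to
$$x_{i+1}=B_ix_i+C_iu_i+w_i,\qquad x_{i+1}\in Q_i,\qquad u_i\in U_i,\qquad i=0,\dots,T-1.$$

Here $x_0$ is given, $Q_i$ and $U_i$ are polyhedra given by inequalities, and $u_i$ may depend on $x_0,\dots,x_i$. The $w_i$ are independent and finitely distributed. We take each $w_i$ as one factor or, if its coordinates are independent, each coordinate as a factor. The past disturbances can be recovered from the past states and controls, so causal controllers correspond to rules.

After slack variables are added and free variables are split, (17) has the form (1). The number $N$ is of the order of $T$ times the number of states, controls and inequalities in one period. The equations (1a) hold at every outcome, so the states named by a rule are the states which the system actually visits. Theorem 2 therefore gives the following result.

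**COROLLARY 1.** *Suppose that the data are rational and that* (17) *has a finite value when each $w_i$ is replaced by its mean. Suppose also that some causal controller satisfies all constraints, with expected cost $v^*$, when each deviation $w_i-Ew_i$ is multiplied by $1+\varepsilon$. Then, with probability at least $1-\beta$, the algorithm of § 2.4 finds a controller of degree at most $k$ in the past disturbances with the following properties. Under the actual disturbances its expected cost is at most $v^*$, and it satisfies all state and control constraints over the whole horizon with probability at least $1-\delta$.*

No stability or controllability is assumed, and the degree grows only logarithmically with the horizon and the dimension. When the coordinates of the disturbances are independent and their deviations are multiples of factors satisfying (15), Theorem 3 gives the corresponding guarantee for affine disturbance feedback [12], with $1+\varepsilon$ replaced by $O(K\log(N/\delta))$.

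## 5. Stochastic programs with recourse.

The rules constructed so far may fail on an event of probability $\delta$. We now give two cases in which the failure can be repaired. Let $r(i)$ be the least time $t$ such that row $i$ involves only variables with $t(j)\le t$ and only terms $h_u$ with $u\le t$.

We say that $P(1)$ has *relatively complete recourse* if the following holds for every time $t$ and every outcome. Any nonnegative values of the variables with $t(j)<t$ which satisfy the rows with $r(i)<t$ can be extended, by nonnegative values of the variables with $t(j)=t$, so as to satisfy the rows with $r(i)=t$.

**COROLLARY 2.** *In addition to the hypotheses of Theorem 2, suppose that $q\ge0$, that $P(1)$ has relatively complete recourse, and that $V(1+\varepsilon)$ is finite. Suppose that $qy\le c_{\max}$ for every vector $y\ge0$ which solves the equations of $P(1)$ for some outcome. Then, with probability at least $1-\beta$, the algorithm yields an exactly feasible policy for $P(1)$ whose expected cost is at most*
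$$(1+\delta)V(1+\varepsilon)+\delta c_{\max}.$$

*Proof.* Follow the rule $\hat z$ until the first time at which it prescribes a negative value. From that time on, extend the decisions one period at a time by solving a linear feasibility problem. This policy is nonanticipative and feasible.

It agrees with $\hat z$ on the event $\{\hat z\ge0\}$. That event contributes at most $\sum_jq_jE\max(\hat z_j,0)\le(1+\delta)v$ to the expected cost. Its complement contributes at most $\delta c_{\max}$. Now apply (3). This completes the proof.

Together with (4), this bounds the loss against the true optimum $V(1)$. For covering programs the enlargement of the noise disappears from the statement altogether. Consider the program:

Minimize
$$q\bar y \tag{18}$$
subject to
$$Ay\ge b+\sum_th_t(\omega_t),\qquad y\ge0,$$

where $A\ge0$ has $m$ rows, $q\ge0$ and $b\ge0$.

We assume that each requirement can be met at the last moment, at a price inflated by at most a factor $\Lambda\ge1$. That is, for each row $i$ there is a column $j(i)$ with $t(j(i))=r(i)$ and $A_{i,j(i)}>0$, whose unit price $\pi_i=q_{j(i)}/A_{i,j(i)}$ satisfies $\pi_iA_{ij}\le\Lambda q_j$ for all $j$.

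Swamy and Shmoys [20] obtain approximation schemes for related covering programs. They allow much more general distributions, but require a fixed number of stages. Here the number of stages is unrestricted.

**COROLLARY 3.** *For* (18) *with rational data and inflation at most $\Lambda$, the algorithm yields, with probability at least $1-\beta$, an exactly feasible policy whose expected cost is at most $1+3\varepsilon$ times the optimum. The time is that of Theorem 2 with $k=O(\varepsilon^{-1}\log(N\Lambda/(p\varepsilon)))$, where $N$ counts the columns and the rows of $A$.*

*Proof.* Introduce a surplus variable $s_i$ for row $i$, chosen at time $r(i)$. Since $b\ge0$, multiplying a feasible policy by $1+\varepsilon$ makes it feasible for the enlarged noise. Hence $V(1+\varepsilon)\le(1+\varepsilon)V(1)$.

Run the algorithm with $\delta=\varepsilon/(1+m\Lambda)$, and let $(z,s)$ be the rule returned. Use the positive part of $z$, and for each $i$ buy in addition $s_i^-/A_{i,j(i)}$ units of column $j(i)$. This policy is nonanticipative. It is feasible because $A\ge0$.

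The positive part of $z$ costs at most $(1+\delta)q\bar z$. Since $\bar s_i\le(A\bar z)_i$, the additional purchases cost
$$\sum_i\pi_iEs_i^-\le\delta\sum_i\pi_i(A\bar z)_i\le\delta m\Lambda\,q\bar z .$$
The total is at most $(1+\varepsilon)q\bar z\le(1+\varepsilon)^2V(1)\le(1+3\varepsilon)V(1)$. This completes the proof.

We finally extend Theorem 1 to continuous distributions. As in § 3, rules are integrable and constraints hold almost surely.

**PROPOSITION 8.** *Let $h_t=H_t\xi_t$, where the $\xi_t$ are independent scalars with mean zero, continuous distribution functions, and standard deviations $\sigma_t\le\kappa E|\xi_t|$. Then Theorem 1 holds with $p=1/S$ in* (2), *where $S=\lceil(48d\kappa/\eta)^2\rceil$. The degree is thus $O(\varepsilon^{-1}\log(Nd\kappa/(\delta\varepsilon)))$.*

*Proof.* Divide the range of $\xi_t$ into $S$ intervals of equal probability. Let $\omega_t$ be the index of the interval containing $\xi_t$, and put $\hat\xi_t=E[\xi_t\mid\omega_t]$.

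By the Cauchy–Schwarz inequality, each end interval contributes at most $2\sigma_t/\sqrt S$ to $E|\xi_t-\hat\xi_t|$. By Chebyshev's inequality the other intervals lie in $[-\sigma_t\sqrt S,\sigma_t\sqrt S]$, so together they contribute at most $2\sigma_t/\sqrt S$. Therefore
$$E|\xi_t-\hat\xi_t|\le6\kappa E|\xi_t|/\sqrt S,\qquad E|\hat\xi_t|\ge E|\xi_t|/2. \tag{19}$$

Given $y$, the rule $E[y\mid\omega]$ has amplitude $1+\varepsilon$ for the noise $H_t\hat\xi_t$, the same expectation, and no larger defect. Let $z$ be the rule obtained from it by Proposition 3. Put
$$\zeta_t=\frac{\operatorname{sgn}\hat\xi_t-E\operatorname{sgn}\hat\xi_t}{E|\hat\xi_t|},\qquad Z_t=Ez\zeta_t .$$
Since $E\zeta_t=0$ and $E\zeta_t\hat\xi_t=1$, we have $WZ_t=H_t/\rho$, and $Z_{tj}=0$ for $t>t(j)$. By (19) and $E|z_j|\le2\bar z_j$, we also have $|Z_{tj}|\le8\bar z_j/E|\xi_t|$.

The rule $z+\sum_tZ_t(\xi_t-\hat\xi_t)$ therefore has amplitude $1/\rho$ for the original noise, expectation $\bar y$ and degree at most $k$. Its defect is at most $3\eta+48d\kappa/\sqrt S\le4\eta$. Proposition 4, whose proof does not use finiteness, completes the proof.

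The results above do not cover random matrices or random costs, and the algorithm is a bound on complexity which we have not tested numerically. Proposition 6 shows that rules of lower degree will not suffice in general. It leaves open whether some other representation of policies gives polynomial time for each fixed $\varepsilon$.
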